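# A SHORT CONVERGENCE PROOF FOR THE RELAXED FULL JACOBIAN DECOMPOSITION OF THE AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linearly constrained convex program with $m$ separable blocks, the augmented Lagrangian method (ALM) can be split into $m$ parallel subproblems. He, Hou, and Yuan showed that this splitting may diverge, but that a suitable relaxation step makes it contractive and convergent, with ergodic and nonergodic $O(1/k)$ rates. We give a short proof of these results with the same constants. As in their work, a saddle point is supposed to exist, the subproblems are supposed to be solvable, and the nonergodic rate requires a cap on the step size. If the coefficient matrices lack full column rank, convergence refers to the multiplier and the images of the blocks. The proof rests on one identity, which shows that the residual of the splitting step is cocoercive with modulus $1-\sqrt{m/(m+1)}$.

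**Key words.** convex programming, augmented Lagrangian method, Jacobian decomposition, cocoercivity, convergence rate

**AMS subject classifications.** 90C25, 65K05, 47H05

## 1. Introduction.

Many optimization problems take the separable form

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ \ x\in\mathcal X:=\mathcal X_1\times\cdots\times\mathcal X_m\Big\},\tag{1.1}$$

where $m\ge2$, $\theta_i:\Re^{n_i}\to\Re$ is convex, $\mathcal X_i\subseteq\Re^{n_i}$ is closed and convex, $A_i\in\Re^{l\times n_i}$, and $b\in\Re^l$. The Lagrangian of (1.1) is $L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$. Given a symmetric positive definite matrix $H$, the augmented Lagrangian method (ALM) [12, 15] minimizes $L(x,\lambda)+\frac12\|Ax-b\|_H^2$ over $\mathcal X$ and then updates $\lambda$. We write $\|z\|_M^2=z^TMz$ for any positive semidefinite $M$.

The penalty term couples the blocks. Minimizing over them one after another gives the alternating direction method of multipliers [6], whose direct extension to three blocks can diverge [4]. Minimizing over them in parallel gives the full Jacobian decomposition, which takes an input $w=(x,\lambda)$ to an output $\tilde w=(\tilde x,\tilde\lambda)$ by

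$$\begin{cases}\tilde x_i\in\arg\min\limits_{\xi\in\mathcal X_i}\Big\{\theta_i(\xi)-\lambda^TA_i\xi+\frac12\big\|A_i\xi+\sum_{j\ne i}A_jx_j-b\big\|_H^2\Big\},\quad i=1,\dots,m,\\[1mm] \tilde\lambda=\lambda-H(A\tilde x-b).\end{cases}\tag{1.2}$$

He, Hou, and Yuan [9] showed that iterating (1.2) can fail already for $m=2$. Building on [7, 8], they studied the relaxed iteration

$$w^{k+1}=w^k-\alpha_k(w^k-\tilde w^k),\tag{1.3}$$

with constant or dynamically chosen step sizes governed by the number

$$\delta:=1-\sqrt{\tfrac{m}{m+1}}.$$

Their main theorem [9, Theorem 4.7] is a contraction inequality for (1.3). Its proof passes through a variational inequality with an indefinite matrix, a second matrix that corrects the first, and a comparison of quotients with a case distinction. It takes a proposition and five lemmas. The convergence rates take eight more lemmas, two nonsymmetric block matrices, and the eigenvalues of a matrix of order $m+1$.

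Several later approaches are related. With sufficiently large proximal terms, the Jacobian scheme converges without relaxation [5, 10] and can be viewed as a proximal point method [2]; but (1.2) has no such terms. A modified correction step with a tight step size bound is studied in [13]. The prediction-correction framework of [11], treated in operator form in [16], has a short abstract convergence proof. However, applying it to (1.3) requires constructing its matrices and verifying a matrix inequality, which is essentially the work of [9, Lemmas 5.1–5.3 and 6.3].

We avoid these constructions by comparing the splitting step at two arbitrary inputs. Subtracting two explicit expressions leaves exactly the pairing that is nonnegative by the monotonicity of a subdifferential (Lemma 4.1). Together with a one-line estimate, this shows that the residual $w-\tilde w$ is cocoercive. We then take $w^k$ as the first input and make three choices of the second:

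- a saddle point gives the main theorem;
- a cluster point gives convergence;
- the next iterate gives the nonergodic rate, when $\alpha_k\le2\delta$.

No result of [9] is used. From convex analysis we need only first-order optimality conditions and the subgradient inequality.

The algorithms, the statements, the matrix $G$, the form $\varphi$, and the auxiliary multiplier of section 5 are due to [9]. The passage from a cocoercive residual to convergence is classical; see [3] and [1, Chapters 4 and 5]. Bounding a primal-dual cross term by Young's inequality is also standard, as in [5], and a similar argument in a modified metric appears in [14, Proposition 4.2] for the primal-dual hybrid gradient method. Our contribution is the direct proof of cocoercivity for (1.2) and the shorter analysis that results.

Sections 2 and 3 fix the notation and recall the algorithms. Section 4 proves the main theorem and global convergence. Sections 5 and 6 treat the two rates, and section 7 concludes.

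## 2. Preliminaries.

This section collects the assumptions, the notation, and one elementary estimate.

### 2.1. Assumptions.

Let $\mathcal W^*$ be the set of saddle points of $L$ on $\mathcal W=\mathcal X\times\Re^l$. As in [9], we work with $\mathcal W^*\neq\emptyset$. We also suppose that (1.2) has an output for every input. This is implicit in [9], where the initial iterate is arbitrary, and it is automatic when every $A_i$ has full column rank. Outputs need not be unique, and any one of them may be used.

### 2.2. Two matrices and a quadratic form.

Define

$$D=\operatorname{diag}(A_1^THA_1,\dots,A_m^THA_m),\qquad G=\begin{pmatrix}D+A^THA&0\\0&H^{-1}\end{pmatrix},\qquad \varphi(w)=\|w\|_G^2+2\lambda^TAx.$$

The matrix $G$ is that of [9, (2.7)], and $\varphi(w^k-\tilde w^k)$ is the quantity in [9, (3.2c)].

Replacing $(A_i,b,\lambda,H)$ by $(H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda,I)$ preserves the steps (1.2) and (1.3) and the values of $L$, $\|\cdot\|_G$, and $\varphi$. We therefore state the results for general $H$, but **take $H=I$ in (2.1), (2.2), and all proofs**. Then

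$$\|w\|_G^2=\|x\|_D^2+\|Ax\|^2+\|\lambda\|^2,\qquad \varphi(w)=\|x\|_D^2+\|Ax+\lambda\|^2.\tag{2.1}$$

### 2.3. A characterization of the splitting step.

Let $f$ equal $\theta$ on $\mathcal X$ and $+\infty$ elsewhere. By the optimality conditions of the $m$ subproblems, $\tilde w$ is an output for $w$ if and only if

$$g:=D(x-\tilde x)+A^T(\lambda-Ax+b)\in\partial f(\tilde x)\qquad\text{and}\qquad\lambda-\tilde\lambda=A\tilde x-b.\tag{2.2}$$

For $\tilde w=w$, these conditions read $A^T\lambda\in\partial f(x)$ and $Ax=b$. Hence $\mathcal W^*$ consists exactly of the points that are outputs for themselves.

### 2.4. An elementary estimate.

**Proposition 2.1.** *For every $w$, we have $\varphi(w)\ge\delta\|w\|_G^2$.*

*Proof.* Since $\|Ax\|^2\le m\sum_i\|A_ix_i\|^2=m\|x\|_D^2$,

$$\|w\|_G^2\ \ge\ \tfrac{m+1}{m}\|Ax\|^2+\|\lambda\|^2\ \ge\ 2\sqrt{\tfrac{m+1}{m}}\,|\lambda^TAx|.$$

Thus $2\lambda^TAx\ge-(1-\delta)\|w\|_G^2$. ∎

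## 3. Algorithms.

We now recall the step sizes of [9]. Fix $\gamma\in(0,2)$ and any $w^0$. Given $w^k$, let $\tilde w^k$ be an output of (1.2), and put

$$d^k=w^k-\tilde w^k,\qquad \alpha_k^*=\frac{\varphi(d^k)}{\|d^k\|_G^2},\qquad w^{k+1}=w^k-\alpha_kd^k.$$

If $\|d^k\|_G=0$, then $\varphi(d^k)=0$ too, and we set $\alpha_k^*=\delta$.

**Algorithm 1** (dynamic step sizes). Take $\alpha_k=\gamma\alpha_k^*$.

**Algorithm 2** (constant step size). Take $\alpha_k=\gamma\delta$.

Proposition 2.1 gives $\alpha_k^*\ge\delta$, so both algorithms satisfy

$$\gamma\delta\le\alpha_k\le\gamma\alpha_k^*\qquad\forall\,k\ge0.\tag{3.1}$$

We treat them together by allowing any step sizes with this property.

## 4. Global convergence.

We first establish the cocoercivity of the residual, and then deduce contraction and convergence.

**Lemma 4.1.** *Let $\tilde w$ and $\tilde w'$ be outputs of* (1.2) *for arbitrary inputs $w$ and $w'$, and let $d=w-\tilde w$ and $d'=w'-\tilde w'$. Then*

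$$(w-w')^TG(d-d')\ \ge\ \varphi(d-d')\ \ge\ \delta\|d-d'\|_G^2.\tag{4.1}$$

*Proof.* Write $w-w'=(u,\mu)$ and $\tilde x-\tilde x'=\tilde u$. By (2.2), $d-d'=(u-\tilde u,\,A\tilde u)$. Hence (2.1) gives

$$\begin{aligned}(w-w')^TG(d-d')&=u^TD(u-\tilde u)+\|Au\|^2+(\mu-Au)^TA\tilde u,\\ \varphi(d-d')&=(u-\tilde u)^TD(u-\tilde u)+\|Au\|^2.\end{aligned}$$

Subtracting, we obtain the identity

$$(w-w')^TG(d-d')-\varphi(d-d')=\tilde u^T\big[D(u-\tilde u)+A^T(\mu-Au)\big]=(\tilde x-\tilde x')^T(g-g'),\tag{4.2}$$

where $g\in\partial f(\tilde x)$ and $g'\in\partial f(\tilde x')$ are given by (2.2). The right-hand side is nonnegative because $\partial f$ is monotone. The second inequality in (4.1) is Proposition 2.1. ∎

The main theorem of [9] follows by expanding a square. We state it together with [9, Corollary 4.8].

**Theorem 4.2** ([9, Theorem 4.7]). *Let $\{w^k\}$ be generated by Algorithm 1 or 2, or with any step sizes satisfying* (3.1). *Then, for every $w^*\in\mathcal W^*$ and $k\ge0$,*

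$$\begin{aligned}\|w^{k+1}-w^*\|_G^2&\le\|w^k-w^*\|_G^2-\frac{2-\gamma}{\gamma}\|w^k-w^{k+1}\|_G^2\\ &\le\|w^k-w^*\|_G^2-\gamma(2-\gamma)\Big(1-\sqrt{\tfrac m{m+1}}\Big)^2\|w^k-\tilde w^k\|_G^2.\end{aligned}\tag{4.3}$$

*Proof.* Lemma 4.1 with $w=w^k$ and $w'=\tilde w'=w^*$ gives

$$(w^k-w^*)^TGd^k\ge\varphi(d^k)=\alpha_k^*\|d^k\|_G^2\ge\frac{\alpha_k}{\gamma}\|d^k\|_G^2.$$

Therefore

$$\|w^k-w^*\|_G^2-\|w^{k+1}-w^*\|_G^2=2\alpha_k(w^k-w^*)^TGd^k-\alpha_k^2\|d^k\|_G^2\ge\frac{2-\gamma}{\gamma}\|\alpha_kd^k\|_G^2.$$

Both inequalities follow, since $\alpha_kd^k=w^k-w^{k+1}$ and $\alpha_k\ge\gamma\delta$. ∎

Summing (4.3) over $k$ yields

$$\gamma(2-\gamma)\delta^2\sum_{k=0}^\infty\|d^k\|_G^2\le\|w^0-w^*\|_G^2.\tag{4.4}$$

A second application of the lemma now gives convergence, whatever the ranks of the $A_i$.

**Theorem 4.3** ([9, Theorem 4.9]). *Under* (3.1), *there is $w^*\in\mathcal W^*$ such that $\lambda^k\to\lambda^*$ and $A_ix_i^k\to A_ix_i^*$ for all $i$. In particular, $w^k\to w^*$ if every $A_i$ has full column rank.*

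*Proof.* By (4.3), $\{G^{1/2}w^k\}$ is a bounded sequence in the range of $G^{1/2}$. So there are a point $w$ and a subsequence with $\|w^{k_j}-w\|_G\to0$. Let $\tilde w$ be an output for $w$, and put $d=w-\tilde w$. By (4.1) and the Cauchy–Schwarz inequality,

$$\delta\|d^{k_j}-d\|_G\le\|w^{k_j}-w\|_G\to0.$$

Since $\|d^k\|_G\to0$ by (4.4), we get $\|d\|_G=0$. That is, $\tilde\lambda=\lambda$ and $A_i\tilde x_i=A_ix_i$ for all $i$.

The step (1.2) depends on its input only through these vectors. Hence $\tilde w$ is an output for itself, and $w^*:=\tilde w$ lies in $\mathcal W^*$. The sequence $\|w^k-w^*\|_G=\|w^k-w\|_G$ is nonincreasing by (4.3) and tends to zero along $\{k_j\}$. It therefore tends to zero, which by (2.1) is the assertion. ∎

*Remark 4.4.* Two special cases of (4.1) underlie [9], where they are reached by separate arguments. The case $w'=\tilde w'\in\mathcal W^*$ is the outcome of [9, Lemmas 4.1–4.4]. For consecutive iterates with a constant step size, the cocoercivity inequality is implicit in [9, (6.9) and Lemma 6.3]. Identity (4.2) and Proposition 2.1 replace both arguments.

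## 5. Convergence rate in the ergodic sense.

Here the iterates are compared with arbitrary points of $\mathcal W$, so we use the subgradient inequality in place of monotonicity. The argument is that of [9, section 5] without its auxiliary matrices. Following [9], put

$$\bar\lambda^k=\tilde\lambda^k-2HA(x^k-\tilde x^k),\qquad\bar w^k=(\tilde x^k,\bar\lambda^k),$$

and form the averages

$$\bar w_k=(\bar x_k,\bar\lambda_k)=\frac1{\Upsilon_k}\sum_{j=0}^k\alpha_j\bar w^j,\qquad\Upsilon_k=\sum_{j=0}^k\alpha_j.$$

They lie in $\mathcal W$ by convexity. With $F(w)=(-A^T\lambda,\,Ax-b)$, the error measure of [9] is

$$\theta(\bar x_k)-\theta(x)+(\bar w_k-w)^TF(w)=L(\bar x_k,\lambda)-L(x,\bar\lambda_k).$$

**Theorem 5.1** ([9, Theorem 5.6]). *Under* (3.1), *for every $w=(x,\lambda)\in\mathcal W$ and $k\ge0$,*

$$L(\bar x_k,\lambda)-L(x,\bar\lambda_k)\le\frac{m+1}{\gamma(k+1)}\|w-w^0\|_G^2.\tag{5.1}$$

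*Proof.* Let $s=A(x^k-\tilde x^k)$. Then $\lambda^k-Ax^k+b=\bar\lambda^k+s$, so (2.2) becomes

$$Gd^k=\big(g^k-A^T\bar\lambda^k,\ A\tilde x^k-b\big),\qquad g^k\in\partial f(\tilde x^k).$$

The inequality $\theta(\tilde x^k)-\theta(x)\le(\tilde x^k-x)^Tg^k$ therefore gives

$$L(\tilde x^k,\lambda)-L(x,\bar\lambda^k)\le(\bar w^k-w)^TGd^k=(w^k-w)^TGd^k-\varphi(d^k),$$

where the equality uses $w^k-\bar w^k=d^k+(0,2s)$. By (3.1), $2\varphi(d^k)\ge\alpha_k\|d^k\|_G^2$. Multiplying the last display by $2\alpha_k$, we obtain

$$2\alpha_k\big[L(\tilde x^k,\lambda)-L(x,\bar\lambda^k)\big]\le\|w^k-w\|_G^2-\|w^{k+1}-w\|_G^2.$$

The bracket is a convex function of $\bar w^k$. Summation and Jensen's inequality thus bound the left-hand side of (5.1) by $\|w-w^0\|_G^2/(2\Upsilon_k)$. Finally, $\Upsilon_k\ge(k+1)\gamma\delta$ and $2\delta\ge1-(1-\delta)^2=1/(m+1)$. ∎

## 6. Convergence rate in a nonergodic sense.

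As in [9, (6.16)], we now require in addition that $\alpha_k\le2\delta$. This holds for Algorithm 2. For Algorithm 1 it is enforced in [9] by taking $\alpha_k=\min\{\gamma\alpha_k^*,2\delta\}$, a choice that still satisfies (3.1).

**Theorem 6.1** ([9, Theorem 6.4]). *Suppose that* (3.1) *holds and that $\alpha_k\le2\delta$ for all $k$. Then, for every $w^*\in\mathcal W^*$ and $k\ge0$,*

$$\|w^k-w^{k+1}\|_G^2\le\frac{4}{\gamma(2-\gamma)(k+1)}\|w^0-w^*\|_G^2.\tag{6.1}$$

*Proof.* Let $e=d^k-d^{k+1}$. Lemma 4.1 with $w=w^k$ and $w'=w^{k+1}$ gives $\alpha_k(d^k)^TGe\ge\delta\|e\|_G^2$. Hence

$$\|d^{k+1}\|_G^2=\|d^k-e\|_G^2\le\|d^k\|_G^2-\Big(\frac{2\delta}{\alpha_k}-1\Big)\|e\|_G^2\le\|d^k\|_G^2.$$

The terms in (4.4) are thus nonincreasing, so

$$\gamma(2-\gamma)\delta^2(k+1)\|d^k\|_G^2\le\|w^0-w^*\|_G^2.$$

Since $\|w^k-w^{k+1}\|_G\le2\delta\|d^k\|_G$, this proves (6.1). ∎

## 7. Conclusions.

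Identity (4.2) and Proposition 2.1 show that the residual of the Jacobian ALM step is $\delta$-cocoercive with respect to $G$. The constant step size range $(0,2\delta)$ of [9] is therefore the usual range for a forward step along a cocoercive map. The number of blocks enters the analysis only through the inequality $\|\sum_iA_ix_i\|^2\le m\sum_i\|A_ix_i\|^2$. Under the assumptions of [9], the contraction theorem, global convergence, and the nonergodic rate are three applications of the same lemma, and the ergodic rate follows from the optimality condition on which that lemma is based.
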